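\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{\ensuremath{\boldsymbol{\mathcal{H}}}\!\!}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Hy}[1]{$\mathcal{H}$\ref{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{$\blacktriangleright$ #1}\par\noindent}

\title{Exact Dimension-Free Rates of Biased Stochastic Gradient Descent\\ on Convex Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

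\begin{document}

\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) on a convex landscape $F$ when the mean $b$ of the stochastic gradient only satisfies $b^\top\nabla F\geq\kappa\|\nabla F\|^2$ and $\|b\|\leq c\|\nabla F\|$, with $0<\kappa<c$.
In the known rates, whose constants depend on the landscape, such a bias leaves the exponents unchanged.
We show that it changes them once the constants may depend only on the smoothness, the oracle parameters, the learning schedule and the initial distance to a minimizer: the usual term $(\sum_{k\leq n}\gamma_k)^{-1}$ becomes $(\sum_{k\leq n}\gamma_k)^{-\kappa/c}$.
For $\alpha$-H\"older gradients and oracle second moments that are at most affine in the optimality gap, the best deterministic schedule has a worst-case expected last-iterate error of exact order $n^{-2\alpha\kappa/((1+3\alpha)c+(1+\alpha)\kappa)}$.
For gradient descent with step $1/L$ and relative error $\delta\in(0,1)$ on $L$-smooth convex functions, the exact order is $n^{-\sqrt{1-\delta^2}}$.
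Worst cases are taken over all dimensions. The main example is an explicit spiral, which needs only $\mathrm{O}(\ln^2n)$ dimensions when the learning rates are bounded.
\end{abstract}

\section*{Introduction}

Large learning models are often trained on gradients that have been compressed, rounded or rescaled. The resulting error is systematic, and it tends to be proportional to the gradient itself.
A common model for it asks that the mean $b$ of the stochastic gradient of a loss landscape $F$ satisfy
\begin{equation*}
b^\top\nabla F\geq\kappa\|\nabla F\|^2,\qquad\|b\|\leq c\|\nabla F\|,
\end{equation*}
for some $0<\kappa\leq c$~\cite{BT00,Dem+23}. The ratio $\kappa/c$ is then a lower bound on the cosine of the angle between $b$ and $\nabla F$.

\cite{Lou24} derives convergence rates and complexities for SGD in this model, on coercive {\L}ojasiewicz landscapes with H\"older gradient.
The exponents obtained there involve neither $\kappa$ nor $c$. For suitable learning rates $(\gamma_n)_{n\geq1}$, the function-value gap is at worst $\mathrm{O}(1/\sum_{k\leq n}\gamma_k)$ in high probability, whatever the {\L}ojasiewicz exponent.
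The constants, however, depend on the landscape in an unspecified way, and one needs to know them to choose a number of iterations.
Convex landscapes are the natural place to look for such an improvement, since for unbiased SGD the constants then depend only on the smoothness, the noise and the initial distance to a minimizer.
We prove that this improvement is impossible as soon as $\kappa<c$, and we find the exponents that hold instead.

The cause is that a biased step can lower $F$ while moving away from the minimizer, and convexity allows the landscape to be flatter farther out. We construct a trajectory that exploits this at the best possible rate.
\medskip

\cite[Chapter~4]{Pol87} shows that gradient descent (GD) with a relative error keeps a linear rate on strongly convex functions. \cite{dKGT20} gives tight contraction factors in that setting, and \cite{HSL21} treats stochastic versions.
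\cite{AS20,Dem+23} obtain stationarity rates for biased SGD, as well as function-value rates under a Polyak-{\L}ojasiewicz condition.
For merely convex functions, the classical argument gives an $\mathrm{O}(1/n)$ rate for descent methods in terms of the radius of the initial sublevel set (see e.g.~\cite{Nes12}), which the initial distance does not control.
\cite{VG25} studies relatively inexact GD on smooth convex functions, measuring the gradient norm against the initial function-value gap.
To our knowledge, the worst-case exponent of the function-value gap in terms of the initial distance was not known, even without noise.

The closest phenomenon we know of occurs in greedy approximation. \cite{Tem00} proves a rate for the weak greedy algorithm whose exponent depends on the weakness parameter, \cite{LT03} shows that some such dependence is necessary, and \cite{KS23} finds the exact exponent for the pure greedy algorithm.
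\medskip

Our results concern convex landscapes with $\alpha$-H\"older gradient and the oracles of~\cite{Lou24} with $\kappa<c$, in the worst case over all dimensions:
\begin{itemize}
\item
Theorem~\ref{thm:spiral} builds, for every bounded schedule, a noiseless example whose gap is at least of order $(1+\sum_{k\leq n}\gamma_k)^{-\kappa/c}$;
\item
Theorem~\ref{thm:lower} gives a lower bound in expectation for every deterministic schedule, with an additional term due to noise;
\item
Theorem~\ref{thm:upper} and Corollaries~\ref{crl:poly} and~\ref{crl:opt} match these bounds, which yields the exact exponent for polynomial schedules and the exact order for the best schedule;
\item
Theorem~\ref{thm:relative} shows that GD with step $1/L$ and relative error $\delta$ has exact order $n^{-\sqrt{1-\delta^2}}$ on $L$-smooth convex functions.
\end{itemize}

The framework, the statements and their discussion make up Section~\ref{sec:SGD}. Sections~\ref{sec:lower}--\ref{sec:relative} contain the proofs.

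\section{Biased Stochastic Gradient Descent}
\label{sec:SGD}

Let $F\colon\R^m\to\R$, let $(X_n)_{n\geq1}$ be independent copies of a random variable $X$, and let $g$ be a measurable $\R^m$-valued oracle with mean $b(\theta)=\E[g(X,\theta)]$. Given deterministic positive learning rates $\gamma=(\gamma_n)_{n\geq1}$, we consider
\begin{equation}\label{eq:SGD}
\theta_n=\theta_{n-1}-\gamma_ng(X_n,\theta_{n-1}),\quad n\geq1.
\tag{SGD}
\end{equation}
We fix \emph{parameters} $L,\Lambda,R>0$, $\alpha\in(0,1]$ and $0<\kappa<c$.

\begin{assumption}\label{H:F}
$F$ is convex and differentiable, and $\|\nabla F(\theta')-\nabla F(\theta)\|\leq L\|\theta'-\theta\|^\alpha$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}\label{H:g}
For all $\theta$,
\begin{align}
\E\big[\|g(X,\theta)\|^2\big]&\leq\Lambda\big(1+F(\theta)-\inf F\big),\tag{i}\\
b(\theta)^\top\nabla F(\theta)&\geq\kappa\|\nabla F(\theta)\|^2,\tag{ii}\\
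\|b(\theta)\|&\leq c\|\nabla F(\theta)\|.\tag{iii}
\end{align}
\end{assumption}

\begin{assumption}\label{H:R}
$\theta_0$ is deterministic, and $F$ has a minimizer $\theta_\star$ with $\|\theta_0-\theta_\star\|\leq R$.
\end{assumption}

Apart from convexity, \Hy{H:F} and \Hy{H:g} are the first two assumptions of~\cite{Lou24}. The excluded case $\kappa=c$ forces $b=\kappa\nabla F$, which is unbiased SGD with rescaled steps.

A \emph{problem} is a choice of $(m,F,X,g,\theta_0)$ satisfying \Hy{H:F}--\ref{H:R}. It is \emph{noiseless} if $g(X,\theta)=b(\theta)$. The quantity of interest is
\begin{equation*}
\mathcal{E}_n(\gamma)\coloneqq\sup_{\text{problems}}\E[F(\theta_n)-\inf F].
\end{equation*}
We write
\begin{equation*}
t_n=\sum_{k=1}^n\gamma_k,\qquad T_n=1+t_n,\qquad q=\frac\kappa c\in(0,1),\qquad p=\frac{1+3\alpha}{1+\alpha}\in(1,2].
\end{equation*}

\begin{remark}\label{rmk:regular}
Call a problem \emph{regular} if $F-\inf F$ dominates a positive multiple of $\|\theta-\theta_\star\|^2$ near $\theta_\star$. By convexity, $F$ is then coercive and $\theta_\star$ is its only stationary point. Since $F(\theta)-\inf F\leq\|\nabla F(\theta)\|\|\theta-\theta_\star\|$, it satisfies a {\L}ojasiewicz inequality with exponent $\frac12$ there. Regular problems thus meet all the standing assumptions of~\cite{Lou24} on the landscape and the oracle.
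\end{remark}

\subsection{Lower Bound Analysis}

The results of this subsection are proven in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:spiral}
Let $\Gamma>0$. There exists $\lambda>0$, depending only on $\Gamma$ and the parameters, such that the following holds for every schedule with $\sup_k\gamma_k\leq\Gamma$.
\begin{enumerate}[\bf(i)]
\item
For every $n\geq1$, there is a regular noiseless problem in dimension $m\leq2+\ln^2T_n$, with $b$ continuous, such that
\begin{equation}\label{eq:spiral}
F(\theta_k)-\inf F\geq\lambda T_k^{-q}
\quad\text{and}\quad
\|\theta_k-\theta_\star\|^2\geq\lambda T_k^{1-q},
\qquad0\leq k\leq n.
\end{equation}
\item
If $\R^m$ is replaced by the Hilbert space $\ell^2$, a single noiseless problem satisfies both inequalities for all $k\geq0$.
\end{enumerate}
\end{theorem}

Take $\gamma_n=\gamma_1n^{-s}$ with $\frac34\vee\frac2{2+\alpha}<s<1$. On each regular problem, \cite[Theorem~1.17(ii)]{Lou24} bounds the gap by $C/t_n$ at any prescribed confidence level.
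Theorem~\ref{thm:spiral}(i) shows that $C$ cannot be a function of the parameters, the schedule and the confidence level alone. Indeed, taking the largest $n$ with $2+\ln^2T_n\leq m$ shows that a constant valid for all regular problems in $\R^m$ is at least of order $\e^{(1-q)\sqrt m}$.
Letting $C$ depend on the {\L}ojasiewicz exponent and constant does not help either. Near the minimizer, our examples all equal the same multiple of $\|\theta\|^2$, and only the size of that neighborhood varies with $n$.

In part (ii), the iterates tend to infinity when $t_n\to\infty$, although a minimizer exists and $\kappa/c$ may be arbitrarily close to $1$.
\medskip

One may try to beat \eqref{eq:spiral} by taking larger steps. The noise then creates a second error.

\begin{theorem}\label{thm:lower}
There exists $\lambda>0$, depending only on the parameters, such that for every $n\geq1$ and all $\gamma_1,\dots,\gamma_n>0$,
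\begin{equation}\label{eq:lower}
\mathcal{E}_n(\gamma)\geq\lambda\Big(T_n^{-q}+t_n\Big(1\wedge\frac{t_n}n\Big)^{p-1}\Big).
\end{equation}
This remains true if the supremum defining $\mathcal{E}_n$ is restricted to regular problems with bounded noise $g-b$.
\end{theorem}

\subsection{Convergence Rate Analysis}

The next result requires neither coercivity nor a {\L}ojasiewicz inequality. Its proof and those of its corollaries are in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
Let $M>0$ and $\iota\in(0,1]$. There exists $C>0$, depending only on $M$, $\iota$ and the parameters, such that, under \Hy{H:F}--\ref{H:R}, if $n\geq1$ and
\begin{equation}\label{eq:schedule}
\sum_{k=1}^n\gamma_k^p\leq M
\quad\text{and}\quad
\ln\frac{\gamma_{k-1}}{\gamma_k}\leq M\gamma_k,\quad2\leq k\leq n,
\end{equation}
then
\begin{equation*}
\E\Big[F(\theta_n)-\inf F+\frac{\|\theta_n-\theta_\star\|^2}{T_n}\Big]
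\leq\frac C{T_n^q}\bigg(1+\sum_{k=1}^n\gamma_k^p\,T_k^q\Big(T_k\wedge\frac{T_n}{T_k}\Big)^\iota\bigg)+C\gamma_n.
\end{equation*}
\end{theorem}

Since $p\geq1+\alpha$, the schedules of \cite[Theorem~1.17]{Lou24} satisfy \eqref{eq:schedule} with $M$ independent of $n$. Markov's inequality turns the conclusion into a high probability bound.
Below, $\asymp$ means equality up to positive factors that do not depend on $n$.

\begin{corollary}\label{crl:poly}
Let $\gamma_k=\gamma_1k^{-s}$ with $s\in\big(\frac1p,1\big]$, and set $s_\star=\frac{1+q}{p+q}\in\big(\frac1p,1\big)$. For $n\geq2$,
\begin{equation*}
\mathcal{E}_n(\gamma)\asymp
\begin{cases}
n^{-(ps-1)},&\text{if $s<s_\star$,}\\
n^{-q(1-s)},&\text{if $s_\star<s<1$,}\\
(\ln n)^{-q},&\text{if $s=1$.}
\end{cases}
\end{equation*}
If $s=s_\star$, then $\mathcal{E}_n(\gamma)=n^{-q(1-s_\star)+\mathrm{o}(1)}$.
\end{corollary}

\begin{corollary}\label{crl:opt}
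One has
\begin{equation*}
\inf_{\gamma_1,\dots,\gamma_n>0}\mathcal{E}_n(\gamma)\asymp n^{-\frac{2\alpha\kappa}{(1+3\alpha)c+(1+\alpha)\kappa}},
\end{equation*}
and the constant schedule $\gamma_1=\dots=\gamma_n=n^{-s_\star}$ achieves this order.
In particular, for $\alpha=1$, the number of iterations that optimally tuned \eqref{eq:SGD} needs to guarantee an expected gap $\varepsilon$ is of exact order $\varepsilon^{-1-2c/\kappa}$ as $\varepsilon\to0$.
\end{corollary}

For $\alpha=1$, the optimal exponent is $\frac\kappa{2c+\kappa}$.
\cite[Remark~1.19]{Lou24} obtains the exponents $\frac14$ and $\frac13$, under a local and a global {\L}ojasiewicz condition respectively, when the {\L}ojasiewicz exponent tends to $1$.
On convex landscapes, the first can therefore be made uniform exactly when $\kappa/c\geq\frac23$, and the second never can when $\kappa<c$.

\cite{LZ24} proves a last-iterate rate $n^{-1/2}$, up to a logarithm, for unbiased SGD on smooth convex functions with bounded variance. Our exponent tends only to $\frac13$ as $\kappa/c\uparrow1$, so an arbitrarily small bias already has a fixed cost in the exponent.

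\subsection{Relative Error Analysis}

Expanding the square and using \Hy{H:g}(ii,iii) gives
\begin{equation}\label{eq:ball}
\Big\|\frac\kappa{c^2}b(\theta)-\nabla F(\theta)\Big\|\leq\delta\|\nabla F(\theta)\|,
\qquad\delta=\sqrt{1-q^2}.
\end{equation}
Up to a rescaling, our examples thus belong to the relative error model of~\cite{Pol87}. In that model, the exponent $q$ is also exact for the standard constant step. The proof is in Section~\ref{sec:relative}.

\begin{theorem}\label{thm:relative}
Let $\delta\in(0,1)$ and $L,R>0$. Consider convex functions $F\colon\R^m\to\R$ with $L$-Lipschitz gradient and a minimizer $\theta_\star$, and sequences such that $\|\theta_0-\theta_\star\|\leq R$ and
\begin{equation*}
\theta_{k+1}=\theta_k-\frac1L\big(\nabla F(\theta_k)+e_k\big),\qquad\|e_k\|\leq\delta\|\nabla F(\theta_k)\|,\quad k\geq0.
\end{equation*}
\begin{enumerate}[\bf(i)]
\item
For all $n\geq1$, one has $F(\theta_n)-\inf F\leq2(1-\delta^2)^{-3/2}LR^2n^{-\sqrt{1-\delta^2}}$.
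\item
There exists $\lambda>0$, depending only on $\delta$, such that for every $n\geq1$ some such function and sequence, with $m\leq2+\ln^2(n+1)$, satisfy $F(\theta_n)-\inf F\geq\lambda LR^2n^{-\sqrt{1-\delta^2}}$.
\end{enumerate}
\end{theorem}

\section{Lower Bound Proofs}
\label{sec:lower}

Define $a,\omega>0$ by
\begin{equation*}
1+2a=\frac1q,\qquad\omega^2=a(1+a).
\end{equation*}
Note that $aq=\frac{1-q}2$ and $\omega q\leq\frac12$.
We build a spiral, indexed by $u\geq0$, along which the distance to the minimizer is about $\e^{au}$ and the gap is about $\e^{-u}$. Reaching the index $u$ will take a time of order $\e^{(1+2a)u}$, whence the exponent $q$.

For $N\in\{1,2,\dots\}\cup\{\infty\}$, define a smooth curve $\psi$, in $\R^{N+1}$ or in $\ell^2$, and a function $K$ by
\begin{align*}
\psi(u)&=\bigg(\binom Nj^{\frac12}\cos^{N-j}\Big(\frac{\omega u}{\sqrt N}\Big)\sin^j\Big(\frac{\omega u}{\sqrt N}\Big)\bigg)_{0\leq j\leq N},&K(w)&=\cos^N\Big(\frac{\omega w}{\sqrt N}\Big),&&N<\infty,\\
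\psi(u)&=\e^{-\omega^2u^2/2}\Big(\frac{(\omega u)^j}{\sqrt{j!}}\Big)_{j\geq0},&K(w)&=\e^{-\omega^2w^2/2},&&N=\infty.
\end{align*}
In both cases, $\psi(u)^\top\psi(v)=K(v-u)$. Moreover, $K$ is the characteristic function of $\omega Z$, where $Z$ is a normalized sum of $N$ independent signs or a standard Gaussian. Hence $\|\psi^{(j)}\|^2=\omega^{2j}\E[Z^{2j}]\leq15\omega^{2j}$ for $j\leq3$, uniformly in $N$, and
\begin{equation}\label{eq:gram}
\|\psi\|=1,\qquad\|\psi'\|^2=-\psi^\top\psi''=\omega^2,\qquad\psi^\top\psi'=\psi'^\top\psi''=0.
\end{equation}
The spiral and its intended gradients are
\begin{equation*}
P(u)=\e^{au}\psi(u),\qquad G(u)=\e^{-(1+a)u}\Big(\psi(u)-\frac{\psi'(u)}a\Big).
\end{equation*}
The first lemma says that they are compatible with convexity.

\begin{lemma}\label{lmm:gauge}
If $\omega|v-u|\leq\sqrt N$, then $G(u)^\top P(v)\leq G(v)^\top P(v)=\e^{-v}$.
\end{lemma}

\begin{proof}
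Let $w=v-u$. Since $\psi'(u)^\top\psi(v)=-K'(w)$,
\begin{equation*}
G(u)^\top P(v)=\e^{-v}\,\e^{(1+a)w}\Big(K(w)+\frac{K'(w)}a\Big),
\end{equation*}
which equals $\e^{-v}$ at $w=0$. As $(1-x)^+\leq\e^{-x}$, it suffices to show that
\begin{equation*}
K(w)+\frac{K'(w)}a\leq\big(1-(1+a)w\big)^+.
\end{equation*}
For $w\leq0$, this follows from $K\leq1$ and $|K'(w)|\leq\omega^2|w|$.
For $w\geq0$, we have $K(w)\in[0,1]$ and $K'(w)\leq-\omega^2wK(w)$. The latter is an equality if $N=\infty$, and otherwise follows from $\tan x\geq x$ on $[0,1]$. Thus $K(w)+K'(w)/a\leq K(w)(1-(1+a)w)$, as required.
\end{proof}

The tangent $P'$ makes an angle of cosine exactly $q$ with $-G$, which leaves no slack. We still have to smooth the landscape and to replace tangents by chords. The second lemma shows that both changes improve the angle.

\begin{lemma}\label{lmm:chord}
There exists $\sigma\in(0,q]$, depending only on $q$, such that $\Theta\coloneqq P+\sigma G$ satisfies $\|\Theta(0)\|\leq2$ and, for all $u\geq0$ and $w\in(0,\sigma]$, the chord $\Delta=\Theta(u+w)-\Theta(u)$ satisfies
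\begin{equation*}
-G(u)^\top\Delta\geq q\|G(u)\|\|\Delta\|
\qquad\text{and}\qquad
\frac a2\,w\e^{u/q}\leq\frac{\|\Delta\|}{\|G(u)\|}\leq2a\,w\e^{u/q}.
\end{equation*}
\end{lemma}

\begin{proof}
Evaluate $\psi$ and its derivatives at $u$, and set
\begin{align*}
P_1&=\e^{-au}P'(u)=a\psi+\psi',&G_0&=\e^{(1+a)u}G(u)=\psi-\frac{\psi'}a,\\
P_2&=\e^{-au}P''(u)=a^2\psi+2a\psi'+\psi'',&G_1&=\e^{(1+a)u}G'(u)=-(1+a)\psi+\frac{1+2a}a\psi'-\frac{\psi''}a.
\end{align*}
By \eqref{eq:gram},
\begin{equation*}
\|G_0\|^2=\frac{1+2a}a,\qquad\|P_1\|=a\|G_0\|,\qquad G_0^\top P_1=-1.
\end{equation*}
Let $\epsilon=\sigma\e^{-u/q}\in(0,\sigma]$. Taylor's formula gives $\Delta=\e^{au}wD$, where
\begin{equation*}
D=P_1+\frac w2P_2+\epsilon G_1+\mathrm{O}\big((w+\epsilon)^2\big).
\end{equation*}
Here and below, the implied constants depend only on $q$, by the bounds on $\psi^{(j)}$, $j\leq3$.
For $\sigma$ small, $\frac12\|P_1\|\leq\|D\|\leq2\|P_1\|$, which is the claim on $\|\Delta\|$. Also $\|\Theta(0)\|\leq1+\sigma\|G_0\|\leq2$.

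Let $\Psi(z)=-G_0^\top z-q\|G_0\|\|z\|$. Then $\Psi(P_1)=1-q(1+2a)=0$ and
\begin{equation*}
\nabla\Psi(P_1)=-G_0-\frac qaP_1=2q\big(\psi'-(1+a)\psi\big).
\end{equation*}
From \eqref{eq:gram},
\begin{equation*}
\psi^\top P_2=-a,\qquad\psi'^\top P_2=2a\omega^2,\qquad\psi^\top G_1=0,\qquad\psi'^\top G_1=(1+2a)(1+a).
\end{equation*}
Hence $\nabla\Psi(P_1)^\top P_2=2\omega^2$ and $\nabla\Psi(P_1)^\top G_1=2(1+a)$, so that
\begin{equation*}
\Psi(D)=\omega^2w+2(1+a)\epsilon+\mathrm{O}\big((w+\epsilon)^2\big).
\end{equation*}
Since $w+\epsilon\leq2\sigma$, this is nonnegative for $\sigma$ small, which is the claim on the angle.
\end{proof}

We now fit a landscape to the spiral. Smoothing a maximum of linear forms is a standard way to do so~\cite{GN15,THG17}.

\begin{proposition}\label{prp:spiral}
There exist $\mu_0,C_1>0$, depending only on $\kappa$ and $c$, with the following property. Let $n\geq0$ and $r,\mu>0$ be such that $\mu\leq\mu_0$ and $\mu\gamma_k\leq\mu_0$, $1\leq k\leq n$.
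Then there exist $m\leq2+\ln^2T_n$, a differentiable convex function $F\colon\R^m\to\R_+$ with $F(0)=0$, a continuous field $b$ satisfying \Hy{H:g}(ii,iii), and $\theta_0$ with $\|\theta_0\|\leq2r$, such that
\begin{enumerate}[\bf(i)]
\item
$\|\nabla F\|\leq C_1\mu r$ and $\nabla F$ is $C_1\mu$-Lipschitz, hence $\big(C_1\mu(2r)^{1-\alpha},\alpha\big)$-H\"older;
\item
the iterates $\theta_k=\theta_{k-1}-\gamma_kb(\theta_{k-1})$ satisfy
\begin{equation*}
F(\theta_k)\geq\mu r^2T_k^{-q},\qquad\|\theta_k\|^2\geq r^2(1+c\mu t_k)^{1-q},\qquad0\leq k\leq n;
\end{equation*}
\item
$F(\theta)=\frac\mu{2\sigma}\|\theta\|^2$ near $0$.
\end{enumerate}
If $n=\infty$, the same holds in $\ell^2$, except for (iii).
\end{proposition}

\begin{proof}
Let $U=q\ln T_n$ and $N=1+\lfloor\ln^2T_n\rfloor$, so that $\omega U\leq\sqrt N$ and $m=N+1\leq2+\ln^2T_n$. If $n=\infty$, let $U=N=\infty$. Set $\mu_0=\frac{a\sigma}{4c}$.

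\step{Step 1. Landscape.}
Let $\mathcal{C}$ be the closed convex hull of $\{G(u)\colon0\leq u\leq U\}$ and of the centered ball of radius $\e^{-(1+a)U}$. This ball is $\{0\}$ if $U=\infty$. Define
\begin{equation*}
\Phi(\theta)=\max_{z\in\mathcal{C}}\Big(z^\top\theta-\frac\sigma2\|z\|^2\Big)=\frac{\|\theta\|^2}{2\sigma}-\frac\sigma2\operatorname{dist}\Big(\frac\theta\sigma,\mathcal{C}\Big)^2.
\end{equation*}
This function is convex, nonnegative and zero at $0$. Its gradient is the projection of $\theta/\sigma$ on $\mathcal{C}$, so it is $\frac1\sigma$-Lipschitz and bounded by $\sqrt{(1+2a)/a}$. If $U<\infty$, then $\Phi(\theta)=\|\theta\|^2/(2\sigma)$ near $0$.

Let $0\leq v\leq U$. Every $z\in\mathcal{C}$ satisfies $z^\top P(v)\leq\e^{-v}=G(v)^\top P(v)$. For $z=G(u)$ this is Lemma~\ref{lmm:gauge}, and for $z$ in the ball it follows from $\|P(v)\|=\e^{av}$. Therefore $G(v)$ is the projection of $G(v)+P(v)/\sigma=\Theta(v)/\sigma$ on $\mathcal{C}$, and
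\begin{equation}\label{eq:Phi}
\nabla\Phi(\Theta(v))=G(v),\qquad\Phi(\Theta(v))=\e^{-v}+\frac\sigma2\|G(v)\|^2.
\end{equation}
The function $F(\theta)=\mu r^2\Phi(\theta/r)$ satisfies (i), and also (iii) if $n<\infty$.

\step{Step 2. Trajectory.}
Let $u_0=0$. Given $u_{k-1}$, choose $u_k=u_{k-1}+w$ with $w\in(0,\sigma]$ such that
\begin{equation}\label{eq:step}
\|\Theta(u_k)-\Theta(u_{k-1})\|=c\mu\gamma_k\|G(u_{k-1})\|.
\end{equation}
This is possible by Lemma~\ref{lmm:chord} and the intermediate value theorem, because $c\mu\gamma_k\leq a\sigma/2$. The same lemma gives $\frac{c\mu\gamma_k}{2a}\leq w\e^{u_{k-1}/q}\leq\frac{2c\mu\gamma_k}a$. Since $w/q\leq1$ and $x\leq\e^x-1\leq2x$ on $[0,1]$,
\begin{equation*}
c\mu\gamma_k\leq\frac{c\mu\gamma_k}{2aq}\leq\e^{u_k/q}-\e^{u_{k-1}/q}\leq\frac{4c\mu\gamma_k}{aq}\leq\gamma_k.
\end{equation*}
Thus $1+c\mu t_k\leq\e^{u_k/q}\leq T_k$, and in particular $u_k\leq U$. Put $\theta_k=r\Theta(u_k)$. The bounds in (ii) follow from \eqref{eq:Phi} and from $\|\Theta(u)\|\geq\psi(u)^\top\Theta(u)\geq\e^{au}$.

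\step{Step 3. Bias.}
By \eqref{eq:Phi}, $F(\theta_k)$ is strictly decreasing in $k$, so the points $\theta_k$ are distinct and isolated from one another.
By \eqref{eq:step} and Lemma~\ref{lmm:chord}, the vector $(\theta_{k-1}-\theta_k)/\gamma_k$ has norm $c\|\nabla F(\theta_{k-1})\|$ and makes an angle at most $\arccos q$ with $\nabla F(\theta_{k-1})$.
It therefore equals $cO_k\nabla F(\theta_{k-1})$, where $O_k$ rotates one plane by that angle and fixes its orthogonal complement. Note that $z^\top O_kz\geq q\|z\|^2$ for all $z$.

Take continuous $[0,1]$-valued functions $\varphi_k$ with $\varphi_k(\theta_{k-1})=1$, supported in disjoint balls whose radii are at most $1/k$, and set
\begin{equation*}
b=\kappa\nabla F+\sum_k\varphi_k\,(cO_k-\kappa I)\nabla F.
\end{equation*}
Both $\kappa\nabla F$ and $cO_k\nabla F$ satisfy \Hy{H:g}(ii,iii), which are convex constraints, so $b$ does too. By construction, $\theta_k=\theta_{k-1}-\gamma_kb(\theta_{k-1})$.
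The sum is locally finite, and hence $b$ is continuous, if $n<\infty$ or $t_k\to\infty$.

In the remaining case, $n=\infty$ and $\sum_k\gamma_k<\infty$, the $u_k$ converge to some $u_\infty$. The normalized chords then converge to the unit tangent of $\Theta$ at $u_\infty$, so $O_k$ converges in norm to some $O$ with $z^\top Oz\geq q\|z\|^2$. Replacing $\kappa I$ by $cO$ in both terms of $b$ makes $b$ continuous at $\lim_k\theta_k$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
Apply Proposition~\ref{prp:spiral} with $r=R/2$ and $g=b$. Take $\mu$ so small that $\mu(1\vee\Gamma)\leq\mu_0$, $C_1\mu R^{1-\alpha}\leq L$ and $(cC_1\mu r)^2\leq\Lambda$. Then \Hy{H:F}--\ref{H:R} hold with $\theta_\star=0$, and \eqref{eq:spiral} follows since $1+c\mu t_k\geq(1\wedge c\mu)T_k$.
\end{proof}

For the second term of \eqref{eq:lower}, the noise keeps one coordinate away from its optimum, and the bias converts the resulting gradient into a drift along a nearly flat direction. See~\cite{DK22} for a related non-convergent diffusion.

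\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound $\mathcal{E}_n(\gamma)$ from below by a multiple of each of the two terms. Let $X$ be a uniform random sign and $H(x)=\sqrt{1+x^2}-1$. The function $H$ is convex, $|H'|\leq1$, $H'$ is $(2,\alpha)$-H\"older, and $H(x)\geq x-1$.

\step{Step 1. The first term.}
Let $\Gamma=\max_{k\leq n}\gamma_k$, attained at $k=j$. If $\Gamma\leq1$, apply Theorem~\ref{thm:spiral}. Otherwise, we use the noise at time $j$ to jump onto a large spiral.

Apply Proposition~\ref{prp:spiral} to $\gamma_{j+1},\dots,\gamma_n$, with $r=r_1\Gamma$ and $\mu=\mu_1/\Gamma$, where $r_1\leq\frac12$ and $\mu_1\leq\mu_0$. Denote the outcome by $(\widetilde F,\widetilde b,\widetilde\theta_0)$.
Let $0<\epsilon<1/(\kappa\Gamma)$. The sequence $\tau_0=R$, $\tau_k=\tau_{k-1}-\gamma_k\kappa\epsilon H'(\tau_{k-1})$, $k\leq n$, is positive and strictly decreasing. Define
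\begin{equation*}
F(\theta,\tau)=\widetilde F(\theta)+\epsilon H(\tau),\qquad
g(X,(\theta,\tau))=\Big(\widetilde b(\theta)+\frac X\Gamma\widetilde\theta_0\mathbf{1}_{\tau=\tau_{j-1}},\ \kappa\epsilon H'(\tau)\Big),
\end{equation*}
and start from $(0,R)$. Conditions \Hy{H:g}(ii,iii) hold for each block, hence for the pair. The H\"older constant of $\nabla F$ is at most $C_1\mu_1+2\epsilon$, and $\|g\|\leq cC_1\mu_1r_1+2r_1+\kappa\epsilon$. This is therefore a regular problem for $\epsilon$ small and for some $r_1,\mu_1$ depending only on the parameters.

The first block stays at $0$ up to time $j-1$. With probability $\frac12$, it equals $\widetilde\theta_0$ at time $j$, and from then on it is noiseless. The expected gap at time $n$ is thus at least $\frac12\mu r^2T_n^{-q}\geq\frac12\mu_1r_1^2T_n^{-q}$.

\step{Step 2. A planar problem.}
Let $h=(1\wedge t_n/n)^{1/(1+\alpha)}$, so that the second term of \eqref{eq:lower} is $t_nh^{2\alpha}$. Let $0<\epsilon_0\leq\mu\leq1$, and put $\epsilon=\epsilon_0h^\alpha$, $\bar c=\frac{c+\kappa}2$ and $d=\frac{c-\kappa}2$. Define
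\begin{gather*}
f(y)=\frac{\mu|y|^{1+\alpha}}{1+\alpha},\qquad F(x,y)=\epsilon H(x)+f(y),\\
g(X,(x,y))=\bar c\,\nabla F(x,y)+\big(-d|f'(y)|,\ \mu X\big),
\end{gather*}
and start from the minimizer $(x_0,y_0)=(0,0)$.
Since $\|b-\bar c\nabla F\|\leq d\|\nabla F\|$, \Hy{H:g}(ii,iii) hold. The H\"older constant of $\nabla F$ is at most $3\mu$. Using $|y|^{2\alpha}\leq1+|y|^{1+\alpha}$, we get $\E[\|g\|^2]\leq(2c^2+1)\mu(1+F)$. We fix $\mu$, depending only on the parameters, so that this is a problem. It is regular.

\step{Step 3. Gradient sustained by the noise.}
Let $S=\sum_{k=1}^n\gamma_k|f'(y_{k-1})|$. The function $\phi(y)=\sqrt{h^2+y^2}$ is convex and $1$-Lipschitz, with $\phi''\geq\frac1{12h}$ on $[-2h,2h]$. Hence
\begin{equation*}
J(y,z)\coloneqq\frac{\phi(y+z)+\phi(y-z)}2-\phi(y)\geq\frac z{24}\Big(1\wedge\frac zh\Big)\mathbf{1}_{|y|\leq h},\qquad z\geq0.
\end{equation*}
For $z\leq h$ this is Taylor's formula, and for $z>h$ it follows from the convexity of $J(y,\cdot)$, which vanishes at $0$.

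Suppose that $\gamma_k\geq t_n/(2n)$, so that $\gamma_k\geq h^{1+\alpha}/2$. If $|y|\leq h$, then $J(y,\mu\gamma_k)\geq\mu^2\gamma_kh^\alpha/48$. If $|y|>h$, then $\gamma_k|f'(y)|\geq\mu\gamma_kh^\alpha$. In both cases,
\begin{equation}\label{eq:J}
J(y,\mu\gamma_k)+\gamma_k|f'(y)|\geq\frac{\mu^2}{48}\gamma_kh^\alpha.
\end{equation}
These steps $\gamma_k$ add up to at least $t_n/2$, and the left hand side of \eqref{eq:J} is nonnegative for the other steps. Moreover, as $\phi$ is $1$-Lipschitz,
\begin{equation*}
\E[\phi(y_k)-\phi(y_{k-1})]\geq\E\big[J(y_{k-1},\mu\gamma_k)-c\gamma_k|f'(y_{k-1})|\big].
\end{equation*}
Summing over $k$ and using $\phi(y_n)-\phi(0)\leq|y_n|$, we obtain
\begin{equation}\label{eq:Q}
\E[|y_n|]+(1+c)\E[S]\geq2Q,\qquad Q\coloneqq\frac{\mu^2}{192}t_nh^\alpha.
\end{equation}

\step{Step 4. The second term.}
Let $d'=\frac d{3(1+c)}<1$. Fix $\epsilon_0=\mu\wedge\frac{d'\mu^2}{192c}$, so that $c\epsilon t_n\leq d'Q$.

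If $d'Q<1$, then $t_nh^\alpha\leq C_2\coloneqq192/(d'\mu^2)$. Hence $T_n\,t_nh^{2\alpha}\leq C_2+C_2^2$, and the second term of \eqref{eq:lower} is at most a multiple of the first.

Assume now that $d'Q\geq1$. If $\E[|y_n|]\geq Q$, Jensen's inequality gives $\E[f(y_n)]\geq\frac\mu2Q^{1+\alpha}\geq\frac\mu2Qh^\alpha$.
Otherwise, \eqref{eq:Q} gives $d\,\E[S]\geq3d'Q$. Since $x_n\geq dS-c\epsilon t_n$,
\begin{equation*}
\E[\epsilon H(x_n)]\geq\epsilon\,(3d'Q-d'Q-1)\geq\epsilon_0d'Qh^\alpha.
\end{equation*}
In both cases, the expected gap is at least a multiple of $Qh^\alpha$, hence of $t_nh^{2\alpha}$.
\end{proof}

\section{Convergence Rate Proofs}
\label{sec:upper}

The exponent $q$ in the upper bounds comes from the following inequality.

\begin{lemma}\label{lmm:key}
Let $\delta=\sqrt{1-q^2}$ and $\nu\geq0$. For all vectors $z,v,e$ with $\|e\|\leq\delta\nu$,
\begin{equation*}
(z+e)^\top(z+v)\geq\frac{1+q}2\big(\|z\|^2-\nu^2\big)+q\,z^\top v-\frac{1-q}2\|v\|^2.
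\end{equation*}
\end{lemma}

\begin{proof}
Since $\delta^2=(1+q)(1-q)$, we have $|e^\top(z+v)|\leq\frac{1+q}2\nu^2+\frac{1-q}2\|z+v\|^2$. Subtract this from $z^\top(z+v)$ and expand.
\end{proof}

We apply it to the classical potential $F+\|\theta-\theta_\star\|^2/(2T_k)$ (see e.g.~\cite{BG19}). To obtain the sharp noise term when $\alpha<1$, we replace $F$ in the potential by its Moreau envelope $F_\rho$, a device borrowed from~\cite{DD19}. The facts we need about $F_\rho$ are collected in Lemma~\ref{lmm:Moreau}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\theta_\star=0$ and $\inf F=0$. Multiply $g$ by $\kappa/c^2$ and $\gamma$ by $c^2/\kappa$. This leaves the iterates unchanged, and changes $\Lambda$, $M$ and each $T_k$ by bounded factors. By \eqref{eq:ball}, we then have
\begin{equation}\label{eq:normalized}
\|b-\nabla F\|\leq\delta\|\nabla F\|,
\end{equation}
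and this is all we use of \Hy{H:g}(ii,iii).
Below, $C$ denotes constants depending only on $M$, $\iota$ and the parameters, and $\E_{k-1}$ is the conditional expectation given $X_1,\dots,X_{k-1}$. Note that $\gamma_k\leq C$ by \eqref{eq:schedule}. In Steps~1 and~2, we also allow $\iota=0$.

\step{Step 1. Smoothing parameters.}
For $1\leq k\leq n$ and a constant $\rho_*\in(0,1]$, let
\begin{equation*}
w_k=T_k\wedge\frac{T_n}{T_k}\geq1,\qquad\eta_k=\frac q2\,w_k^{-\alpha\iota},\qquad\rho_k=\rho_*\,\eta_k^{1/\alpha}\,\gamma_k^{\frac{1-\alpha}{1+\alpha}},
\end{equation*}
and let $\rho_0=\rho_1$. For $k\geq2$, we have $w_k/w_{k-1}\leq T_k/T_{k-1}\leq1+\gamma_k$, so \eqref{eq:schedule} gives $\ln(\rho_{k-1}/\rho_k)\leq C\gamma_k$. Hence
\begin{equation*}
(\rho_{k-1}-\rho_k)^+\leq C\gamma_k\rho_k\leq C\rho_*\eta_k\gamma_k.
\end{equation*}
Besides, by Lemma~\ref{lmm:Moreau}(iii,iv),
\begin{equation*}
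F-F_{\rho_k}\leq C\rho_*\gamma_k^{\frac{1-\alpha}{1+\alpha}}F^{\frac{2\alpha}{1+\alpha}}\leq C\rho_*(\gamma_k+F).
\end{equation*}
These constants do not depend on $\rho_*$. We can therefore fix $\rho_*$ so small that, for $1\leq k\leq n$,
\begin{equation}\label{eq:rho}
\rho_k\leq1,\qquad
\frac12(\rho_{k-1}-\rho_k)^++2L\rho_*^\alpha\eta_k\gamma_k\leq(1-\delta)\eta_k\gamma_k,\qquad
F\leq2F_{\rho_k}+\gamma_k.
\end{equation}

\step{Step 2. One iteration.}
Let $W_k(\theta)=F_{\rho_k}(\theta)+\frac{\|\theta\|^2}{2T_k}$ and $V_k=W_k(\theta_k)$. Write $\theta=\theta_{k-1}$, $z=\nabla F(\theta)$ and $b=b(\theta)$. As $\nabla W_k$ is $\frac2{\rho_k}$-Lipschitz, \Hy{H:g}(i) gives
\begin{equation}\label{eq:one:1}
\E_{k-1}[V_k]\leq W_k(\theta)-\gamma_kb^\top\Big(\nabla F_{\rho_k}(\theta)+\frac\theta{T_k}\Big)+\frac{\gamma_k^2}{\rho_k}\Lambda\big(1+F(\theta)\big),
\end{equation}
where $\gamma_k^2/\rho_k=C\gamma_k^pw_k^\iota$. By Lemma~\ref{lmm:Moreau}(iii),
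\begin{equation}\label{eq:one:2}
W_k(\theta)\leq V_{k-1}+\frac12(\rho_{k-1}-\rho_k)^+\|z\|^2-\frac{\gamma_k}{T_k}\,\frac{\|\theta\|^2}{2T_{k-1}}.
\end{equation}
By Lemma~\ref{lmm:Moreau}(ii) and $\|b\|\leq2\|z\|$,
\begin{equation}\label{eq:one:3}
\big|b^\top(\nabla F_{\rho_k}(\theta)-z)\big|
\leq2L\rho_*^\alpha\eta_k\big(\gamma_k^{\frac\alpha{1+\alpha}}\big)^{1-\alpha}\|z\|^{1+\alpha}
\leq2L\rho_*^\alpha\eta_k\big(\gamma_k^{p-1}+\|z\|^2\big).
\end{equation}
Next, write $z+\theta/T_k=\eta_kz+(1-\eta_k)(z+v)$ with $v=\theta/((1-\eta_k)T_k)$. For the first part, \eqref{eq:normalized} gives $b^\top z\geq(1-\delta)\|z\|^2$. For the second, use Lemma~\ref{lmm:key} with $\nu=\|z\|$. Since $z^\top\theta\geq F(\theta)$ by convexity, and $\frac{1-q}{1-\eta_k}\leq1-q+2\eta_k$, we get
\begin{equation}\label{eq:one:4}
b^\top\Big(z+\frac\theta{T_k}\Big)\geq(1-\delta)\eta_k\|z\|^2+\frac q{T_k}F(\theta)-(1-q+2\eta_k)\frac{\|\theta\|^2}{2T_k^2}.
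\end{equation}
Insert \eqref{eq:one:2}--\eqref{eq:one:4} into \eqref{eq:one:1}. By \eqref{eq:rho}, the total coefficient of $\|z\|^2$ is nonpositive. Using $T_k\geq T_{k-1}$ and $F\geq F_{\rho_{k-1}}\geq0$, we obtain
\begin{equation}\label{eq:rec}
\E_{k-1}[V_k]\leq\Big(1-(q-2\eta_k)\frac{\gamma_k}{T_k}\Big)V_{k-1}+C\gamma_k^pw_k^\iota\big(1+F(\theta_{k-1})\big).
\end{equation}
The factor in front of $V_{k-1}$ lies in $[0,1]$, and $V_0\leq LR^{1+\alpha}+R^2/2$.

\step{Step 3. Boundedness in expectation.}
Apply \eqref{eq:rec} with $\iota=0$. By the last inequality in \eqref{eq:rho},
\begin{equation*}
1+\E[V_k]\leq(1+C\gamma_k^p)\big(1+\E[V_{k-1}]\big).
\end{equation*}
In view of \eqref{eq:schedule} and \eqref{eq:rho}, $\E[F(\theta_k)]\leq C$ for $0\leq k\leq n$.

\step{Step 4. Conclusion.}
Return to the given $\iota\in(0,1]$. Comparing sums with integrals of nonincreasing functions,
\begin{equation*}
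\sum_{j=1}^n\frac{2\eta_j\gamma_j}{T_j}\leq\sum_{j=1}^n\gamma_j\big(T_j^{-1-\alpha\iota}+T_n^{-\alpha\iota}T_j^{\alpha\iota-1}\big)\leq\frac2{\alpha\iota}.
\end{equation*}
Moreover, for $0\leq k\leq n$,
\begin{equation*}
\sum_{j=k+1}^n\frac{\gamma_j}{T_j}
=\sum_{j=k+1}^n\frac{\gamma_j}{T_{j-1}}-\sum_{j=k+1}^n\gamma_j\Big(\frac1{T_{j-1}}-\frac1{T_j}\Big)
\geq\ln\frac{T_n}{T_k}-C.
\end{equation*}
Therefore $\prod_{j=k+1}^n\big(1-(q-2\eta_j)\gamma_j/T_j\big)\leq C(T_k/T_n)^q$. Taking expectations in \eqref{eq:rec}, using Step~3 and iterating,
\begin{equation*}
\E[V_n]\leq\frac C{T_n^q}\Big(1+\sum_{k=1}^n\gamma_k^pT_k^qw_k^\iota\Big).
\end{equation*}
Finally, $F(\theta_n)+\|\theta_n\|^2/T_n\leq2V_n+\gamma_n$ by \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:poly}]
The schedule satisfies \eqref{eq:schedule} with $M$ independent of $n$, and $\gamma_n\leq\gamma_1n^{1-ps}$ because $(p-1)s\leq1$.

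Let $s<1$, so that $T_k\asymp k^{1-s}$. Theorem~\ref{thm:lower} gives a lower bound of order $n^{-q(1-s)}+n^{1-ps}$.
Put $\xi=q(1-s)-ps+1$, which has the sign of $s_\star-s$. The sum in Theorem~\ref{thm:upper} is at most a multiple of
\begin{equation*}
\sum_{k=1}^nk^{\xi-1}\Big(k\wedge\frac nk\Big)^\iota.
\end{equation*}
If $\xi\neq0$, take $\iota<|\xi|$. This sum is then $\mathrm{O}(1)$ for $\xi<0$ and $\mathrm{O}(n^\xi)$ for $\xi>0$, which gives the two upper bounds. If $\xi=0$, it is $\mathrm{O}(n^\iota)$ for every $\iota\in(0,1]$.

If $s=1$, then $T_n\asymp\ln n$ and the sum in Theorem~\ref{thm:upper} is bounded. Both theorems then give the order $T_n^{-q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:opt}]
We have
\begin{equation*}
q(1-s_\star)=ps_\star-1=\frac{q(p-1)}{p+q}=\frac{2\alpha\kappa}{(1+3\alpha)c+(1+\alpha)\kappa}.
\end{equation*}
If $t_n\leq n^{1-s_\star}$, the first term of \eqref{eq:lower} is at least $\frac12n^{-q(1-s_\star)}$. Otherwise, the second term, which increases with $t_n$, is at least $n^{1-ps_\star}$.

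The constant schedule $n^{-s_\star}$ satisfies \eqref{eq:schedule} with $M=1$. Theorem~\ref{thm:upper} with $\iota=q$ bounds its error by $C(n^{-q(1-s_\star)}+n^{1-ps_\star}+n^{-s_\star})$, and $n^{-s_\star}\leq n^{1-ps_\star}$.
\end{proof}

\section{Relative Error Proofs}
\label{sec:relative}

With a constant step, absorbing the second order term of \eqref{eq:one:1} into the descent term would cost a fixed part of the exponent. We avoid this by following the points reached by exact gradient steps, along which the scheme becomes implicit.

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Let $q=\sqrt{1-\delta^2}$. Dividing $F$ by $L$ and translating, we may assume that $L=1$, $\theta_\star=0$ and $\inf F=0$.

\medskip\noindent{\bf(i)}
Set $z_k=\nabla F(\theta_k)$, $y_k=\theta_k-z_k$ and $f_k=F(\theta_k)-\frac12\|z_k\|^2$.

\step{Step 1. Basic inequalities.}
The descent lemma gives $F(\theta_{k+1})\leq F(\theta_k)-\frac12\|z_k\|^2+\frac12\|e_k\|^2\leq F(\theta_k)-\frac{q^2}2\|z_k\|^2$, as well as $F(\theta_0)\leq R^2/2$. Hence
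\begin{equation}\label{eq:sum:z}
\sum_{k\geq0}\|z_k\|^2\leq\frac{R^2}{q^2}.
\end{equation}
By \cite[Theorem~2.1.5]{Nes18}, for all $\theta,\theta'$,
\begin{equation*}
F(\theta)\geq F(\theta')+\nabla F(\theta')^\top(\theta-\theta')+\frac12\|\nabla F(\theta)-\nabla F(\theta')\|^2.
\end{equation*}
For $(\theta,\theta')$ equal to $(\theta_{k-1},\theta_k)$, $(\theta_k,0)$ and $(0,\theta_k)$, this reads
\begin{equation}\label{eq:interp}
f_{k-1}\geq f_k+z_k^\top(y_{k-1}-y_k),\qquad0\leq f_k\leq z_k^\top y_k.
\end{equation}

\step{Step 2. Lyapunov sequence.}
Let
\begin{equation*}
E_k=f_k+\frac{1+q}2\|z_k\|^2\geq F(\theta_k),\qquad V_k=E_k+\frac{\|y_k\|^2}{2(k+1)}.
\end{equation*}
Since $z_0^\top y_0\geq0$, we have $\|z_0\|^2+\|y_0\|^2\leq R^2$, so $V_0\leq R^2$.
Let $k\geq1$. As $y_{k-1}-y_k=z_k+e_{k-1}$, \eqref{eq:interp} and the convexity of $\|\cdot\|^2$ yield
\begin{equation*}
f_{k-1}+\frac{\|y_{k-1}\|^2}{2k}\geq f_k+\frac{\|y_k\|^2}{2k}+(z_k+e_{k-1})^\top\Big(z_k+\frac{y_k}k\Big).
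\end{equation*}
Lemma~\ref{lmm:key} with $\nu=\|z_{k-1}\|$, together with $z_k^\top y_k\geq f_k$, turns this into
\begin{equation*}
V_{k-1}\geq E_k+\frac qkf_k+\frac{k-1+q}{2k^2}\|y_k\|^2.
\end{equation*}
Let $\pi_k=(k+1)(k-1+q)/k^2\leq1+q/k$. Since $f_k\geq E_k-\|z_k\|^2$, we deduce that
\begin{equation}\label{eq:pi}
\pi_kV_k\leq V_{k-1}+\frac{\|z_k\|^2}k.
\end{equation}

\step{Step 3. Conclusion.}
Let $\Pi_k=\pi_1\cdots\pi_k=(k+1)\prod_{j=1}^k\frac{j-1+q}j$, with $\Pi_0=1$. Then $\Pi_{k-1}\leq k$ and, by Bernoulli's inequality,
\begin{equation*}
\Pi_n\geq q\prod_{j=1}^{n-1}\Big(1+\frac qj\Big)\geq q\prod_{j=1}^{n-1}\Big(1+\frac1j\Big)^q=qn^q.
\end{equation*}
Multiplying \eqref{eq:pi} by $\Pi_{k-1}$, summing and using \eqref{eq:sum:z},
\begin{equation*}
qn^qF(\theta_n)\leq\Pi_nV_n\leq V_0+\sum_{k=1}^n\|z_k\|^2\leq\frac{2R^2}{q^2}.
\end{equation*}

\medskip\noindent{\bf(ii)}
Apply Proposition~\ref{prp:spiral} with $\kappa=q^2$, $c=q$, $\gamma_k=1$, $r=R/2$ and $\mu=\mu_0\wedge C_1^{-1}$. Then $\nabla F$ is $1$-Lipschitz. Since $\kappa/c^2=1$, \eqref{eq:ball} shows that the errors $e_k=b(\theta_k)-\nabla F(\theta_k)$ are admissible. Finally, $F(\theta_n)\geq\frac\mu4R^2(n+1)^{-q}\geq\frac\mu8R^2n^{-q}$.
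\end{proof}

\section*{Conclusion}

On convex landscapes, a guarantee for biased SGD that is uniform in the dimension and depends on the starting point only through its distance to a minimizer has the ratio $\kappa/c$ in its exponent. We have determined this exponent for polynomial schedules, for the best deterministic schedule, and for GD with relative error and step $1/L$. The bias-free exponents of~\cite{Lou24} thus necessarily come with constants that depend on more of the landscape.

Our lower bounds concern the recursion \eqref{eq:SGD} with deterministic learning rates. They do not cover adaptive steps, or other algorithms using the same oracle. At the critical value $s=s_\star$, we have identified the rate only up to a factor $n^{\mathrm{o}(1)}$, and we do not claim that $\ln^2T_n$ is the smallest dimension in which \eqref{eq:spiral} can hold.

\appendix

\section{Ancillary Results}

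\begin{lemma}\label{lmm:Moreau}
Assume \Hy{H:F} and $\inf F=0$. Let $F_0=F$ and, for $\rho>0$,
\begin{equation*}
F_\rho(\theta)=\min_{\vartheta}\Big(F(\vartheta)+\frac{\|\vartheta-\theta\|^2}{2\rho}\Big).
\end{equation*}
Then
\begin{enumerate}[\bf(i)]
\item
$F_\rho$ is convex, $0\leq F_\rho\leq F$, and $\nabla F_\rho$ is $\frac1\rho$-Lipschitz for $\rho>0$;
\item
$\|\nabla F_\rho-\nabla F\|\leq L\rho^\alpha\|\nabla F\|^\alpha$;
\item
$F_\rho-F_{\rho'}\leq\frac12(\rho'-\rho)^+\|\nabla F\|^2$ for all $\rho,\rho'\geq0$;
\item
$\|\nabla F\|^2\leq CF^{\frac{2\alpha}{1+\alpha}}$, where $C$ depends only on $L$ and $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point (i), the identity $(F_\rho)_{\rho'-\rho}=F_{\rho'}$ for $\rho'>\rho$, and the formula
\begin{equation*}
\nabla F_\rho(\theta)=\nabla F\big(\theta-\rho\nabla F_\rho(\theta)\big)
\end{equation*}
are standard~\cite[Chapter~12]{BC17}. This formula and the monotonicity of $\nabla F$ give $(\nabla F-\nabla F_\rho)^\top\nabla F_\rho\geq0$, so $\|\nabla F_\rho\|\leq\|\nabla F\|$. Point (ii) then follows from the H\"older bound.

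Point (iii) is clear if $\rho'\leq\rho$. Otherwise, bounding $F_\rho$ from below by its tangent plane gives $(F_\rho)_{\rho'-\rho}\geq F_\rho-\frac{\rho'-\rho}2\|\nabla F_\rho\|^2$.

Point (iv) is the inequality $\|\nabla F\|^{\frac{1+\alpha}\alpha}\leq\frac{1+\alpha}\alpha L^{\frac1\alpha}(F-\inf F)$ of \cite[Lemma~A.1(ii)]{Lou24}.
\end{proof}

\end{document}
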